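# How Much Is an Update Worth? Tight Regret Exponents for Time-Varying MDPs with Small Slip

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot that observes its state only $B$ times in $T$ steps must act blindly in between. We determine the resulting dynamic regret when a finite, strongly connected deterministic motion model with fixed rewards is perturbed by rare, time-varying slips, as in the rover model of Musavi et al. Every such model has an exponent $k\in\{1,2,\dots,\infty\}$. If the slip probabilities stay within a constant factor of a small known level $\rho$, and $\sqrt\rho\,T\le B\le T$, the optimal regret is $\rho T(T/B)^{1/k}$, up to model-dependent factors and an additive $O(1+\rho T)$. The lower bound holds for every agent, even one that knows all the kernels. The law extends to slowly varying slip levels and, for goal tasks with a homing sequence, to all budgets. Every value of $k$ occurs, while goal tasks on planar grid maps give exactly $1$, $2$ and $\infty$. For finite $k$, the skip-update scheme of Musavi et al. can only attain the rate for $k=1$, whatever its estimator, planner and schedule.

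## 1 Introduction

Robots with little energy for sensing spend most of a mission without knowing exactly where they are. Musavi et al. [1] model this with a time-varying Markov decision process (TVMDP) and a budget of $B$ updates. Between updates, their agent applies its latest policy to a propagated point estimate of the state. They bound its dynamic regret and use the drift terms of that bound to time the updates. The bound also has a state-mismatch term, which charges a constant for every skipped step however small the noise is. This leads us to ask:

> *How small can the regret be with $B$ updates, and can a better schedule alone achieve it?*

One line of work concerns learning under drift with limited feedback. Musavi and Ornik [2] give upper bounds for intermittently updated TVMDPs. Li and Li [3] give nearly matching bounds for non-stationary bandits with a query budget, where there is no state to lose track of. A second line concerns planning between observations. Hansen et al. [4] mix open-loop and closed-loop control, Rossi and Shell [5] bound values under periodic observations, and Kapoor and Nair [6] bound the error of truncating blind action sequences. These works do not classify how the loss scales with the budget.

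Two further lines supply ideas used here. Motion can remove uncertainty without sensing, a principle developed by Erdmann and Mason [7] and applied to grid maps by Mahadev et al. [8]. Separately, Colcombet, Daviaud and Zuleger [9] use factorization forests [10] to show that the slowest growth of a max-plus automaton has a rational exponent. Zuleger [11] obtains integer exponents for deterministic size-change systems. These are the closest precedents for our combinatorial theorem, and we borrow the use of forests from [9]. Our quantity is a sum over pairs of positions instead of a maximum over runs, so it needs its own argument.

**Contributions.** For small slip with a known, slowly varying envelope, we prove the following.

1. Every slip system has an exponent $k$, a positive integer or $\infty$, that gives a regret lower bound for all agents.
2. A fixed schedule matches this bound for arbitrary time-invariant rewards above a budget threshold, and for goal tasks with a homing sequence at every budget.
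3. For a constant envelope, skip-update execution is polynomially suboptimal under every schedule when $2\le k<\infty$. The same holds on the rover grid of [1] with exact kernel estimates.
4. All exponents occur. On a planar map, the eight cells around the goal determine $k$.

**Outline.** Section 2 sets up the model. Section 3 states the regret bounds and the matching rule. Section 4 computes exponents for navigation tasks, and Section 5 discusses limitations. The proofs are in the appendices.

## 2 Problem Formulation

A *slip system* consists of:

- finite sets $\mathcal S,\mathcal A$ and a reward $r(s,a)$;
- a motion model $F:\mathcal S\times\mathcal A\to\mathcal S$ under which every state can reach every other;
- fault sets $\Gamma(s,a)\subseteq\mathcal S\setminus\{F(s,a)\}$ and a constant $\kappa>0$.

We extend $F$ to action words. We consider any TVMDP of horizon $T$ in which $P_t(\cdot\mid s,a)$ is supported on $\{F(s,a)\}\cup\Gamma(s,a)$ and
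$$P_t(F(s,a)\mid s,a)\ge1-\rho_t,\qquad P_t(y\mid s,a)\ge\kappa\rho_t\quad\text{for }y\in\Gamma(s,a).$$
A transition into $\Gamma(s,a)$ is a *fault*, and $(\rho_t)$ is the *envelope*. Within these limits the kernels may drift arbitrarily. Constants hidden in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on the slip system.

A *goal task* has $r(s,a)=-d(s)$, where $d(g)=0$ at one state $g$, $d>0$ elsewhere, and some action fixes $g$. A *homing word* is an action word $z$ with $F(s,z)=g$ for all $s$.

**Example 1 (Rover).** In [1], the states form an $n\times n$ grid with the goal in the lower right corner. The actions are right, left, up, down and stay, and moves are clipped at the boundary. With probability $\rho_t$, the command is replaced by a uniformly random action. We call this *uniform slip*; it fits our model with $\kappa=1/|\mathcal A|$. The penalty $d$ is the Manhattan distance to the goal divided by $20$. It is charged on the next state in [1], which changes total rewards by $O(1)$.

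### 2.1 Budgeted Agents and the Skip-update Scheme

An agent knows $s_0$ and may randomize. Before choosing $a_t$ it may *look*, which reveals $s_t$. It receives no other feedback. An update in [1] reveals two consecutive states, so our lower bounds give an agent with budget $B$ up to $2B$ adaptively chosen looks. Our upper bounds use at most $B$ looks, at times fixed in advance.

A *skip-update agent* first updates at time $1$. At each update it chooses a kernel $\hat P$ and a policy $\pi:\mathcal S\to\mathcal A$, and resets $\hat s_t=s_t$. Until the next update it follows
$$a_t=\pi(\hat s_t),\qquad \hat s_{t+1}=\arg\max_y\hat P(y\mid\hat s_t,a_t),$$
with fixed tie-breaking. We allow any estimator, planner and trigger. This includes the adaptive rule and all budgeted baselines of [1].

### 2.2 Performance Metric: Dynamic Regret

Let $J_T^\star(s)$ be the optimal expected total reward with known kernels and full observation, and let $J_T^{\rm alg}(s)$ be that of the agent. As in [1],
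$$\mathcal{DR}(T)=\max_s\big(J_T^\star(s)-J_T^{\rm alg}(s)\big).$$
We determine regret up to an additive multiple of
$$\Xi:=1+\sum_{t<T}\rho_t,$$
which corresponds to a bounded loss per fault.

## 3 Main Results

Section 3.1 defines the exponent and bounds the regret. Section 3.2 gives the rule that attains the bound.

### 3.1 Dynamic Regret Analysis

View $(s,a)$ as an edge from $s$ to $F(s,a)$. Paths may repeat edges. Let $\gamma$ be the largest mean reward of a cycle, and fix $h:\mathcal S\to\mathbb R$ such that the *cost*
$$c(s,a):=\gamma+h(s)-r(s,a)-h(F(s,a))$$
is nonnegative. Such an $h$ exists (Appendix B.3). For goal tasks we take $h=0$, so that $c(s,a)=d(s)$.

An edge is *free* if it lies on a cycle of zero-cost edges. A *free path* is a nonempty path of free edges. It stays in one strongly connected component of the zero-cost graph, which we call its *class*. All free paths are equally good without noise, but they differ in how well they repair unseen faults.

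**Definition 1 (Exposure).** Let $w=(x_1,a_1)\cdots(x_\ell,a_\ell)$ be a word of edges. A pair $i<j$ is *exposed* if
$$c\big(F(y,a_{i+1}\cdots a_{j-1}),a_j\big)>0\quad\text{for some }y\in\Gamma(x_i,a_i).$$
That is, a single fault at step $i$ can cause a cost at step $j$. Let $f(w)$ be the number of exposed pairs.

**Theorem 1 (Exposure exponent).** *Every slip system has a unique $k\in\{1,2,\dots,\infty\}$ such that, with $1/\infty=0$:*

1. *every free path $w$ satisfies $|w|+f(w)\gtrsim|w|^{1+1/k}$;*
2. *some class $\mathcal C$ contains, for every $\ell\ge1$, a free path $w^{(\ell)}$ of length $\ell$ with $f(w^{(\ell)})\lesssim\ell^{1+1/k}$.*

*If $k<\infty$, then $\liminf_N f(v^N)/N^2>0$ for every closed free path $v$.*

**Assumption 1 (Small, slowly varying envelope).** For all $t$, $0<\rho_t\le\bar\rho$ and $|1/\rho_{t+1}-1/\rho_t|\le1$. Here $\bar\rho>0$ is a sufficiently small constant depending on the slip system.

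Set $p=1/(1+1/k)$ and define
$$\Lambda=\sum_{t<T}\rho_t^{\,p},\qquad\theta=\min\{1,\Lambda/B\},\qquad\Psi(B)=\Lambda\,\theta^{1/k},$$
with $\theta=1$ when $B=0$.

**Theorem 2 (Optimal regret).** *Under Assumption 1:*

1. *Every agent with budget $B$, even one that knows all the kernels, satisfies $\mathcal{DR}(T)+\Xi\gtrsim\Psi(B)$.*
2. *If $B\ge\sum_t\sqrt{\rho_t}$, an agent that knows only the slip system and the envelope achieves $\mathcal{DR}(T)\lesssim\Psi(B)+\Xi$.*
3. *For a goal task with a homing word, the conclusion of part 2 holds for every $B\ge0$.*

**Theorem 3 (Limit of skip-update execution).** *Let $\rho_t\equiv\rho\le\bar\rho$ and $B\ge1$. If $k<\infty$, every skip-update agent satisfies*
$$\mathcal{DR}(T)+\Xi\gtrsim T\min\{1,\rho T/B\}.$$
*The same holds in Example 1 with $n\ge2$, provided each $\hat P$ makes $F(s,a)$ the unique most likely successor.*

The exact kernels used in the simulations of [1] satisfy the last condition.

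**Interpretation.** For a constant envelope and mean update gap $L=T/B$,
$$\Psi(B)/T=\min\big\{\rho L^{1/k},\ \rho^{k/(k+1)}\big\}.$$
In the range of part 2, regret therefore grows with the gap like one of $L,L^{1/2},L^{1/3},\dots$, or stays $O(\Xi)$. No motion model or reward produces an intermediate law such as $L^{2/3}$.

Skip-update execution pays $\rho L$ per step. If $\rho T\ge1$ and $L$ lies between a large constant and $\rho^{-1/2}$, it therefore loses a factor of order at least $L^{1-1/k}$, under every schedule. For finite $k$, the proof uses only that the actions between updates come from a deterministic, time-invariant automaton of bounded size. A richer state estimate of that kind would not remove the loss.

### 3.2 Update Rule Design

Cut the horizon into consecutive blocks, truncating the last. A block that starts at time $t$ has length $\ell=\ell(\rho_t)$, where
$$\ell(\rho)=|\mathcal S|+\big\lceil4\min\{\theta\rho^{-p},\rho^{-1/2}\}\big\rceil.\tag{1}$$
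In each block the agent does the following.

1. It looks at the current state $x$. No look is needed at time $0$.
2. It commands a shortest path from $x$ to the start of $w^{(\ell)}$, restricted to free edges if $x\in\mathcal C$.
3. It plays the actions of $w^{(\ell)}$ until the block ends.

For a goal task with a homing word $z$, there are two variants. If $k<\infty$ and $B>\Lambda$, drop the cap $\rho^{-1/2}$ from (1). Otherwise take $\ell(\rho)=|z|+\lceil\rho^{-p}/8\rceil$ and replace steps 1 and 2 by playing $z$, so that the agent never looks.

The rule estimates no kernel. Apart from the cap and the minimum block length, its update rate is proportional to $\rho_t^{\,p}$. It follows the level of the slip, whereas the score in [1] follows its change.

## 4 Navigation Examples

A *planar map* is a finite connected set of at least two grid cells, with the five rover actions and uniform slip. A move that would leave the map has no effect. If the goal has exactly two neighbours $g+u$ and $g+v$ with $u\perp v$, its *flanks* are the diagonal cells $g\pm(u-v)$.

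**Theorem 4 (Attainable exponents).** *Every $k\in\{1,2,\dots,\infty\}$ occurs in a goal task with uniform slip and a homing word. Every goal task on a planar map has a homing word, and its exponent is as follows.*

| Neighbours of the goal | $k$ | $\Psi(B)/T$ for constant $\rho$ |
|---|---|---|
| Include an opposite pair | $1$ | $\min\{\rho L,\rho^{1/2}\}$ |
| Two, perpendicular; both flanks in the map | $1$ | $\min\{\rho L,\rho^{1/2}\}$ |
| Two, perpendicular; one flank in the map | $2$ | $\min\{\rho\sqrt L,\rho^{2/3}\}$ |
| Two, perpendicular; no flank in the map | $\infty$ | $\rho$ |
| Only one | $\infty$ | $\rho$ |

The rover of [1] is in the fourth row. For small $\rho$ and $T\ge1/\rho$, a skip-update agent with exact kernels and $B\le\rho T$ updates has regret $\Omega(T)$, while an agent with no updates achieves $O(\rho T)$. The latter bound has an explicit form that needs neither small slip nor slow drift.

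**Proposition 1.** *In the rover simulation of [1], with any slip sequence in $[0,0.6]$, choosing right or down by a fair coin at each step gives*
$$\mathcal{DR}(T)\le\frac{n(n-1)}4+\frac1{10}\sum_{t<T}\rho_t.$$

For general rewards, the budget threshold in Theorem 2 has the right order.

**Proposition 2.** *There is a four-state slip system with $k=\infty$ such that, for each $\rho\le\bar\rho$, some TVMDP with constant envelope $\rho$ forces $\mathcal{DR}(T)+\Xi\gtrsim T(\rho T/B)^2$ for every agent with $B\ge\rho T$.*

When $1\le\rho T\le B\ll\sqrt\rho\,T$, this is much larger than $\Psi(B)+\Xi$.

## 5 Concluding Remarks

For small slip and budgets in the stated range, one exponent determines the value of updates. It measures how well the robot can repair faults using moves that cost nothing in their absence. Under the conditions of Theorem 3, execution from a propagated point estimate forgoes this gain, and no schedule recovers it.

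**Limitations.** The constants and $\bar\rho$ depend on the system and may be poor for large state spaces. Only Proposition 1 covers the slip values up to $0.6$ used in [1], and we make no claim about the numerical comparisons there. The matching rule needs the envelope, rewards are time-invariant, and Section 4 treats contact with walls as harmless. We do not resolve regret below order $\Xi$. The classification for general rewards with $B<\sum_t\sqrt{\rho_t}$ remains open.

## References

[1] N. Musavi, G. Puthumanaillam, R. Hernandez, W. Schafer, M. Ornik. When should a robot replan? Regret-guided update scheduling in time-varying MDPs. arXiv:2606.16972, 2026.

[2] N. Musavi, M. Ornik. Dynamic regret in time-varying MDPs with intermittent information. arXiv:2604.13255, 2026.

[3] S. Li, J. Li. Constrained feedback learning for non-stationary multi-armed bandits. arXiv:2509.15073, 2025.

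[4] E. Hansen, A. Barto, S. Zilberstein. Reinforcement learning for mixed open-loop and closed-loop control. NIPS, 1996.

[5] F. Rossi, D. Shell. Planning under periodic observations: bounds and bounding-based solutions. arXiv:2208.03351, 2022.

[6] V. Kapoor, J. Nair. MDPs with a state sensing cost. arXiv:2505.03280, 2025.

[7] M. Erdmann, M. Mason. An exploration of sensorless manipulation. IEEE Journal on Robotics and Automation 4, 1988.

[8] A. Mahadev, D. Krupke, J.-M. Reinhardt, S. Fekete, A. Becker. Collecting a swarm in a grid environment using shared, global inputs. CASE, 2016.

[9] T. Colcombet, L. Daviaud, F. Zuleger. Size-change abstraction and max-plus automata. MFCS, 2014.

[10] I. Simon. Factorization forests of finite height. Theoretical Computer Science 72, 1990.

[11] F. Zuleger. Asymptotically precise ranking functions for deterministic size-change systems. CSR, 2015.

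# Appendix

- Appendix A proves Theorem 1.
- Appendix B proves Theorems 2 and 3.
- Appendix C proves the results of Section 4.

## A Proof of Theorem 1 and Supporting Results

### Notation and Definitions

Call a word of edges *bad* if its first and last positions form an exposed pair. Then $f(w)$ counts the occurrences of bad factors in $w$. Bad words form a regular language, since an automaton can guess $y$ and track its image. Free paths also form a regular language.

Hence there is a morphism $\mu$ into a finite monoid $M$ such that $\mu(w)$ determines whether $w$ is bad, whether it is a free path, and its first edge. Let $Z\subseteq M$ be the set of images of bad words.

Let $\mathrm{pre}_m(w)$ and $\mathrm{suf}_m(w)$ count the nonempty prefixes and suffixes of $w$ with image $m$. For $w=w_1\cdots w_q$,
$$\mathrm{pre}_m(w)=\sum_i\ \sum_{m':\,\mu(w_1\cdots w_{i-1})m'=m}\mathrm{pre}_{m'}(w_i),\tag{2}$$
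and symmetrically for suffixes. Also,
$$f(w)=\sum_if(w_i)+\sum_{i<j}\ \sum_{m,m':\,m\mu(w_{i+1}\cdots w_{j-1})m'\in Z}\mathrm{suf}_m(w_i)\,\mathrm{pre}_{m'}(w_j).\tag{3}$$
For a free path $u$ whose image $e$ is idempotent, put
$$G(u)=\sum_{m,m':\,mem'\in Z}\mathrm{suf}_m(u)\,\mathrm{pre}_{m'}(u).$$

A *family* is a sequence $W=(W_n)_{n\ge1}$ of free paths with a common image such that:

- every $\mathrm{pre}_m(W_n)$ and $\mathrm{suf}_m(W_n)$, and hence $|W_n|$, is a polynomial in $n$ with nonnegative integer coefficients;
- $f(W_n)\lesssim n|W_n|$.

The family *covers $w$ at scale $n$* if $\mu(W_n)=\mu(w)$ and, for all $m$,
$$|w|\lesssim|W_n|,\qquad\frac{\mathrm{pre}_m(W_n)}{|W_n|}\lesssim\frac{\mathrm{pre}_m(w)}{|w|},\qquad\frac{\mathrm{suf}_m(W_n)}{|W_n|}\lesssim\frac{\mathrm{suf}_m(w)}{|w|}.\tag{4}$$
Since the counts are polynomials with nonnegative coefficients, covering at a fixed multiple of $n$ implies covering at $n$, with a larger constant.

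### A.1 Helper Lemma: Factorization Forests

Letters have height $0$. A word has height at most $H+1$ if it has height at most $H$, or is a product of two words of height at most $H$, or is a product of any number of words of height at most $H$ that share one idempotent image.

**Lemma 1 (Simon [10]).** *For a morphism into a finite monoid $M$, the heights of all nonempty words are bounded by a constant depending only on $M$.*

### A.2 Proof of Theorem 1

Uniqueness is immediate. Suppose first that $G(u)=0$ for some free path $u$ with idempotent image. All powers of $u$ are free paths, and (3) gives $f(u^N)\le Nf(u)+N|u|^2$. Prefixes of these powers prove the theorem with $k=\infty$.

From now on, assume $G(u)\ge1$ for every such $u$. A closed free path $v$ has a power $u$ with idempotent image, and (3) gives $f(u^N)\ge\binom{N-1}2$. This proves the last assertion of the theorem. The rest follows from the next lemma, proved in Appendix A.3.

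**Lemma 2.** *There is a finite set of families such that, whenever $w$ is a free path and $n\ge1$ is an integer with $f(w)\le n|w|$, one of them covers $w$ at scale $n$.*

Let $k$ be the largest degree of $|W_n|$ among these families. Given a free path $w$, take $n=1+\lfloor f(w)/|w|\rfloor$. Then $|w|\lesssim n^k$. Free paths can be arbitrarily long, so $k\ge1$, and
$$|w|+f(w)\ge n|w|\gtrsim|w|^{1+1/k}.$$

Conversely, take a family of degree $k$. Its members share their first edge, so they lie in one class $\mathcal C$. Given $\ell$, let $n=\lceil\ell^{1/k}\rceil$, so that $|W_n|\ge\ell$. The word $W_n$ contains at least $|W_n|/(2\ell)$ disjoint factors of length $\ell$. Their exposures sum to at most $f(W_n)\lesssim n|W_n|$. One of them therefore has exposure $O(n\ell)=O(\ell^{1+1/k})$. ∎

### A.3 Covering by Polynomial Families (Proof of Lemma 2)

Call two words *similar* if they have the same image and the same sets of images of nonempty prefixes and of nonempty suffixes. There are finitely many similarity classes. Let $\bar x$ be a fixed representative of the class of $x$. Then $|\bar x|\lesssim1$. Moreover $\mathrm{pre}_m(\bar x)\lesssim\mathrm{pre}_m(x)$, since the two counts vanish together, and likewise for suffixes.

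We induct on the height of $w$, which is bounded by Lemma 1. Constant families cover single free edges. Suppose that $K$ families suffice up to some height, and let $w=w_1\cdots w_q$ be a product of the next height with $f(w)\le n|w|$. Put $\delta=1/(20K)$.

**Case 1: some factor $u=w_i$ has length at least $\delta|w|$.** This always holds if $q=2$. Write $w=xuy$. Since $f(u)\le20Kn|u|$, some family $U$ covers $u$ at scale $20Kn$, and hence at scale $n$. Define
$$W_n=\bar x\,U_n\,\bar y.$$
This word has the image of $w$, so it is a free path. Its counts are polynomials of the required kind by (2), and $f(W_n)\le f(U_n)+O(|W_n|)$. Thus $W$ is a family.

We have $|w|\lesssim|u|\lesssim|U_n|\le|W_n|$. Comparing (2) term by term for $\bar xU_n\bar y$ and $xuy$, and doing the same for suffixes, gives the rest of (4).

**Case 2: every factor is shorter than $\delta|w|$.** The factors then share an idempotent image $e$. Those with $f(w_i)>2n|w_i|$ have total length at most $|w|/2$. Discard them, together with $w_1$ and $w_q$. At least $0.4|w|$ of the length remains. Hence one family $U$ covers, at scale $n$, the factors in an index set $I$ of total length $\lambda\ge8\delta|w|$. Then
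$$\sum_{i,j\in I,\ j\ge i+2}|w_i||w_j|\ge\tfrac12\lambda(\lambda-3\delta|w|)\gtrsim|w|^2.$$
For each pair in this sum, the intervening word has image $e$. So (3) and (4) give
$$n|w|\ge f(w)\gtrsim|w|^2\,\frac{G(U_n)}{|U_n|^2}.\tag{5}$$
The polynomial $G(U_n)$ is nonzero and has nonnegative coefficients. Define
$$b=\max\{0,\ 1+\deg|U_n|-\deg G(U_n)\},\qquad N=n^b,\qquad W_n=\bar w_1\,(U_nU_1)^N\,\bar w_q.$$
The exponent $b$ is an integer, which is the reason $k$ is an integer.

We check that $W$ is a family. Its image is $e=\mu(w)$. By (2),
$$\mathrm{pre}_m(W_n)=\mathrm{pre}_m(\bar w_1)+\sum_{m':\,em'=m}\big[N\,\mathrm{pre}_{m'}(U_n)+N\,\mathrm{pre}_{m'}(U_1)+\mathrm{pre}_{m'}(\bar w_q)\big],\tag{6}$$
which is a polynomial of the required kind. Suffixes are symmetric.

Now apply (3) to the $2N$ middle pieces. Each adjacent pair contributes at most $|U_n||U_1|$. Each of the $(2N-1)(N-1)$ other pairs contributes at most $G(U_n)$, because the counts of $U_1$ are at most those of $U_n$. The two end words add $O(|W_n|)$. Therefore
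$$f(W_n)\lesssim Nn|U_n|+N(N-1)G(U_n)\lesssim n|W_n|.$$
The last step holds because either $b=0$ and $N=1$, or $NG(U_n)\asymp n|U_n|$.

It remains to check (4). By (5), $|w|\lesssim N|U_n|\le|W_n|$. Divide (6) by $|W_n|$. The end words contribute $O(\mathrm{pre}_m(w_1)/|w|)$ and $O(\mathrm{pre}_{m'}(w_q)/|w|)$. For each $m'$, the middle pieces contribute at most
$$\frac{2\,\mathrm{pre}_{m'}(U_n)}{|U_n|}\lesssim\frac1\lambda\sum_{i\in I}\mathrm{pre}_{m'}(w_i)\lesssim\frac1{|w|}\sum_{i\in I}\mathrm{pre}_{m'}(w_i).$$
By (2) for $w$, and since $1\notin I$, the total is $O(\mathrm{pre}_m(w)/|w|)$. Suffixes are again symmetric.

In each case $W$ is determined by $U$ and two representatives, so only finitely many families are added. ∎

## B Proofs of Theorems 2 and 3

Let $\mathrm{Cost}=\mathbb E\sum_{t<T}c(s_t,a_t)$. We use two lemmas, proved in Appendix B.3.

**Lemma 3.** *For every agent and initial state, $J_T^\star-J_T^{\rm alg}=\mathrm{Cost}+O(\Xi)$.*

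**Lemma 4.** *Play a fixed action word of length $\ell$ from a fixed state, during an interval on which $\rho_t\in[\rho/2,2\rho]$, where $\rho\ell\le1/4$. Let $w$ be its fault-free path and $Q$ its expected total cost.*

1. *With probability at least $1/2$ there is no fault, and $Q\gtrsim\rho f(w)$.*
2. *$Q+\rho\ell\gtrsim\min\{1,\rho\ell^{1+1/k}\}$.*
3. *If $w$ is free, then $Q\lesssim\rho f(w)+\rho^2\ell^3$. In a goal task this improves to $Q\lesssim\rho f(w)$.*

Every block below has length $\ell\le1/(4\rho)$ once $\bar\rho$ is small, where $\rho$ is the envelope at its start. Assumption 1 then gives $\rho_t\in[\rho/2,2\rho]$ throughout the block.

Call a block *blind* if it contains no look. Condition on the agent's random seed and on the whole trajectory up to the first state of the block. The agent learns nothing before its next look. The conditioning therefore determines whether the block is blind and, if so, its action word. Hence Lemma 4 applies conditionally to every blind block, even when looks are chosen adaptively.

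### B.1 Proof of Theorem 2

**Part 1.** If $k=\infty$, then $\Psi(B)\le\Xi$ and there is nothing to prove. Otherwise use blocks of length $\ell(\rho)=\lceil\theta\rho^{-p}/16\rceil$. Call a block *short* if $\theta\rho^{-p}<16$, and *long* otherwise.

A short block is a single step, and it satisfies $\theta^{1/k}\rho^p\le16\rho$. If short blocks contribute at least a quarter of $\Lambda$, then $\Psi(B)\lesssim\Xi$ and we are done.

Otherwise, each long block contributes at most $2\rho^p\ell\le\theta/4$ to $\Lambda$, so there are at least $3\Lambda/\theta$ long blocks. At most $2B\le2\Lambda/\theta$ contain a look, and at most one is truncated. On every run, at least $\Lambda/\theta-1$ are therefore complete and blind.

Each of these has $\rho\ell^{1+1/k}\ge(\theta/16)^{1+1/k}$. Summing Lemma 4(2) over them gives
$$\mathrm{Cost}+\Xi\gtrsim(\Lambda/\theta)\,\theta^{1+1/k}=\Psi(B).$$
Lemma 3 completes the proof.

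**Part 2.** Since $p\ge1/2$, we have $\Lambda\le B$ and $\theta=\Lambda/B$. By (1), the sum of $\rho_t^{\,p}/\theta+\sqrt{\rho_t}$ over a complete block is at least $2$. Its sum over the horizon is at most $2B$. So there are at most $B$ complete blocks, and at most $B$ looks.

Consider a block starting at $x$. The connecting path has fewer than $|\mathcal S|$ steps. A fault on it has probability $O(\rho)$ and leads to cost $O(\ell)$ in the block. Without such a fault, the connecting path costs $O(\mathbf 1\{x\notin\mathcal C\})$. By Lemma 4(3), and since $\rho\ell^2\lesssim1$, the rest of the block then costs $O(\rho\ell^{1+1/k})$.

A complete block without faults ends in $\mathcal C$. Hence the expected number of blocks starting outside $\mathcal C$ is at most $\Xi$. Since $1-p/k=p$, a complete block satisfies
$$\rho\ell^{1+1/k}\lesssim\ell\,(\rho+\theta^{1/k}\rho^p)\lesssim\sum_{t\in\text{block}}(\rho_t+\theta^{1/k}\rho_t^{\,p}).$$
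For the truncated block, $\rho\ell^{1+1/k}\lesssim1$. Thus $\mathrm{Cost}\lesssim\Psi(B)+\Xi$, and Lemma 3 applies.

**Part 3.** Suppose $k<\infty$ and $B>\Lambda$. Without the cap, the sum of $\rho_t^{\,p}/\theta$ over a complete block is at least $2$, so the budget is respected. The cost analysis above still applies, because goal tasks have no $\rho^2\ell^3$ term and $\theta\le1$ gives $\rho\ell^{1+1/k}\lesssim1$.

In the remaining cases $\Psi(B)=\Lambda$, and the agent uses the homing word. Playing it costs $O(1)$, and faults during it contribute $O(\rho\ell)$. The rest of the block costs $O(\rho\ell^{1+1/k})$. Each block thus costs $O(1)$. A complete block contributes at least $1/16$ to $\Lambda$, so $\mathrm{Cost}\lesssim\Lambda+1$. ∎

### B.2 Proof of Theorem 3

Let $\ell=\lfloor\min\{T/(8B),1/(4\rho)\}\rfloor$. The claimed bound is of order $\rho T(\ell+1)$, so we may assume that $\ell$ exceeds a large constant. Cut the horizon into blocks of length $\ell$. Excluding the first block, at least $T/\ell-2-2B\ge T/(2\ell)$ are complete and blind.

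In such a block, the pair consisting of the fault-free state and $\hat s_t$ evolves under a fixed map on $\mathcal S^2$. After at most $|\mathcal S|^2$ steps, the fault-free path $w$ therefore repeats a closed path $v$ of length at most $|\mathcal S|^2$. There are finitely many possible $v$.

If $v$ has an edge of positive cost, the fault-free event gives $Q\gtrsim\ell\ge\rho\ell^2$. Otherwise $v$ is free. If $k<\infty$, Theorem 1 gives $f(w)\gtrsim\ell^2$, and Lemma 4(1) again gives $Q\gtrsim\rho\ell^2$.

On the rover grid, a free $v$ stays at $g$ and uses only right, down and stay. By hypothesis, $\hat s_t$ follows $F$. Each of these moves either fixes $\hat s_t$ or brings it strictly closer to $g$, so a periodic $\hat s_t$ is constant. The action is then constant too. It fixes at least one neighbour of $g$, so a fault into that neighbour is never repaired. Hence $f(w)\gtrsim\ell^2$ here as well.

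Summing over blocks gives $\mathrm{Cost}\gtrsim\rho T\ell$, and Lemma 3 completes the proof. ∎

### B.3 Proofs of Lemmas 3 and 4

**Lemma 3.** Choose a state $o$ on a cycle of mean reward $\gamma$. Let $h^\circ(s)$ be the maximum of $\sum(r-\gamma)$ over nonempty paths from $s$ to $o$. It is finite, $h^\circ(o)=0$, and
$$h^\circ(s)=\max_a\{r(s,a)-\gamma+h^\circ(F(s,a))\}.$$
Its costs are thus nonnegative, and every state has a zero-cost action.

For any admissible $h$, we have $|\mathbb E[h(s_{t+1})-h(F(s_t,a_t))]|\lesssim\rho_t$. Telescoping shows that every policy earns $\gamma T-\mathrm{Cost}+O(\Xi)$. Hence $J_T^\star\le\gamma T+O(\Xi)$. The fully observed policy that takes zero-cost actions for $h^\circ$ shows that $J_T^\star\ge\gamma T-O(\Xi)$. ∎

**Lemma 4.** (1) The probability of no fault is at least $(1-2\rho)^\ell\ge1/2$. For an exposed pair $(i,j)$, consider the event that the only fault before step $j$ occurs at step $i$ and lands on a witness $y$ from Definition 1. It has probability at least $\kappa\rho/4$ and causes a positive cost at step $j$. For fixed $j$ these events are disjoint, so $Q\gtrsim\rho f(w)$.

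(2) If $w$ has an edge of positive cost, then $Q\gtrsim1$. Otherwise each non-free edge of $w$ permanently leaves a strongly connected component of the zero-cost graph, so there are fewer than $|\mathcal S|$ such edges. If $\ell\ge2|\mathcal S|$, then $w$ has a free factor of length at least $\ell/(2|\mathcal S|)$. Theorem 1 gives $\ell+f(w)\gtrsim\ell^{1+1/k}$, which also holds trivially for smaller $\ell$. Now apply (1).

(3) A cost at step $j$ requires either a single earlier fault at some $i$ with $(i,j)$ exposed, or at least two faults. The latter has probability at most $(2\rho\ell)^2$. Summing over $j$ proves the first bound.

In a goal task, suppose the state at step $j$ is not $g$, and let $i<j$ be the last step taken from $g$. Step $i$ is a fault. Either no further fault precedes step $j$, and $(i,j)$ is exposed, or the next fault occurs at a step $j'<j$ with $(i,j')$ exposed. The second alternative has probability at most $4\rho^2f(w)$. Summing over $j$ gives $Q\lesssim(\rho+\rho^2\ell)f(w)\lesssim\rho f(w)$. ∎

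## C Details for the Navigation Examples

### C.1 Proof of Theorem 4

In a goal task, a free path is a word of actions that fix $g$. Track faults by tokens. At each step with action $a$, move all tokens by $a$, remove those at $g$, and add one at each state of $\Gamma(g,a)$. Up to a factor $|\mathcal S|$, the exposure is the sum of the numbers of tokens present after steps $1,\dots,\ell-1$. We use two consequences.

- Suppose that, on every free path, a vector of $D$ token counts increases lexicographically at each step after the first. Then at most $(n+1)^D$ steps have at most $n$ tokens. Hence $f\gtrsim\ell^{1+1/D}$ for large $\ell$, and $k\le D$.
- If for every $n\ge2$ some free path of length $n^D$ never has more than $O(n)$ tokens, then $k\ge D$.

**Finite exponents $D\ge2$.** Take states $g,o,1,\dots,D$ and actions $b,a_1,\dots,a_D$. Action $b$ sends $g$ to $o$ and every other state to $g$. Action $a_i$ sends $o$ to $i$, sends $1,\dots,i-1$ to $g$, and fixes all other states. The system is strongly connected, and $ba_1a_2$ is a homing word. Under uniform slip, $\Gamma(g,a_i)=\{o\}$.

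Let $y_i$ count the tokens at $i$. After the first step, $a_i$ clears $y_1,\dots,y_{i-1}$ and increments $y_i$. Thus $(y_D,\dots,y_1)$ increases lexicographically. Always choosing the least $i$ with $y_i<n-1$ counts in base $n$, and runs for $n^D$ steps with at most $Dn$ tokens. Hence $k=D$. The values $1$ and $\infty$ arise on planar maps below.

**Homing words on maps.** We use the pursuit argument of [8]. Given cells $x\ne y$, apply to both a shortest action word leading from $x$ to $y$. Their path distance does not increase, and it decreases if the second is ever blocked. Otherwise both are translated by $y-x$, which cannot happen indefinitely in a finite map. Repetition therefore merges any two cells. Merge all cells in turn, and then walk to $g$.

**Exponents on maps.** If $g$ has two opposite neighbours, no action that fixes $g$ moves along their axis. Tokens placed on them never return, so $k=1$. If $g$ has only one neighbour, the move from that neighbour to $g$ also fixes $g$. Repeating it keeps only one token, so $k=\infty$.

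Otherwise, by symmetry, the neighbours are $\alpha$ on the left and $\beta$ above. The actions fixing $g$ are right, down and stay. Right sends $\alpha$ to $g$ and sends $\beta$ to the upper right flank if it is present. Down sends $\beta$ to $g$ and sends $\alpha$ to the lower left flank if it is present. A token that enters a flank is *lost*, since it could only return by moving left or up.

- *No flank.* Alternating right and down removes every token within two steps, so $k=\infty$.
- *Both flanks.* Of the two tokens added at each step, one is lost at the next action other than stay. All pairs are exposed, so $k=1$.
- *One flank, say the lower left.* After the first step, down increases the number of lost tokens, and the other two actions increase the number at $\beta$. This pair of counts increases lexicographically, so $k\le2$. The word $(\text{right}^{\,n-1}\,\text{down})^n$ keeps one token at $\alpha$, at most $n$ at $\beta$, and at most $n$ lost. Hence $k=2$. ∎

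### C.2 Proof of Proposition 1

Let $x_t$ be the horizontal distance to the goal and $\Phi_t=x_t(x_t+1)$. The realized action is right with probability $(1-\rho_t)/2+\rho_t/5$, which changes $\Phi_t$ by $-2x_t$. It is left with probability $\rho_t/5$, which changes $\Phi_t$ by at most $2x_t+2$. Therefore
$$\mathbb E[\Phi_{t+1}-\Phi_t\mid x_t]\le-(1-\rho_t)x_t+\tfrac25\rho_t\le\tfrac25(\rho_t-x_t).$$
Sum over $t$, using $\Phi_0\le n(n-1)$ and $\Phi_T\ge\frac25x_T$, to get
$$\sum_{t=0}^T\mathbb E\,x_t\le\tfrac52n(n-1)+\sum_{t<T}\rho_t.$$
The vertical distance obeys the same bound. Add the two and divide by $20$. Since the oracle's reward is nonpositive, the claim follows. ∎

### C.3 Proof of Proposition 2

Take $\mathcal S=\mathbb Z_4$, with actions that add $-1$, $0$ or $1$. Faults add a further $+1$ or $-1$, each with probability $\rho/2$. The reward is $-1$ at state $2$ and zero elsewhere, and we take $h=0$. Staying at $0$ has no exposed pair, so $k=\infty$.

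Use blocks of length $\ell=\lfloor T/(8B)\rfloor\le1/(8\rho)$. We may assume that $\ell$ is large, since otherwise the claimed bound is $O(\Xi)$. In a blind block, the total displacement caused by faults is independent of the actions. After $u\ge2$ steps it takes each value in $\mathbb Z_4$ with probability $\gtrsim(\rho u)^2$, because each value needs at most two faults.

The block therefore costs $\gtrsim\rho^2\ell^3$. At least $T/(2\ell)$ blocks are complete and blind, so $\mathrm{Cost}\gtrsim T(\rho\ell)^2$. Lemma 3 completes the proof. ∎
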